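# Limits of Variance Estimation for Stratified Trials with Missing Stratum Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified randomization lowers the variance of many treatment effect estimators, and Wang et al. (2023) showed how to estimate the lowered variance from the stratum labels. One of their trial data sets lacked a stratification variable, and there they obtained only a conservative estimate. We determine how much can be recovered without the labels.

Suppose that $n$ independent, identically distributed participants are randomized by permuted blocks or a biased coin within at most $K$ strata of arbitrary probabilities. The labels are missing, and enrollment time is known up to one of $m$ equally sized periods. For the unadjusted estimator with a binary outcome, and for $C_0(\log n)^2\le K\le n$, the minimax mean absolute error in estimating the variance has exact order
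$$m^{-1/2}+(K/n)^{1/3}.$$
A cube-root rate is therefore unavoidable even when the enrollment order, the design and the stratum probabilities are known. Batch means attain the rate. For $K\ge2$, uniformly consistent estimation is possible if and only if $m\to\infty$ and $K=o(n)$.

## 1 Introduction

Regulatory guidance asks that factors used to stratify a randomization be reflected in the analysis (ICH, 1998). Ignoring them tends to give standard errors that are too large, which costs power (Matts and Lachin, 1988; Kahan and Morris, 2012). An analyst of shared data cannot always follow this advice, because a factor such as study site may be absent from the released file.

When the strata are recorded, model-robust corrections are available. Bugni et al. (2018) obtained them for the difference in means and for regression on stratum indicators. Wang et al. (2023) extended them to M-estimators and the Kaplan–Meier (K-M) estimator. They also observed that their variance estimator is conservative if only a coarsening of the strata is available.

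Enrollment order gives another route. Zhang (2023) proved that moving block estimators are consistent under a broad family of covariate-adaptive procedures, even when the randomization covariates are unobserved at the analysis. Zhang (2026, Theorem 3.3) proved the same for a further family. In the simulations of Zhang (2023), these estimators restored the type I error rate only in part, and finding a good estimator without the covariates was left as a problem.

There is reason to hope for improvement. Block estimators have a familiar cube-root error (Carlstein, 1986; Künsch, 1989), which bias corrections reduce for rapidly mixing series (Politis and Romano, 1995). The dependence in a trial also comes from a fully known mechanism. We know of no earlier minimax lower bound for this problem.

We prove that the worst-case rate cannot be improved, under either design considered by Wang et al., once the number of strata $K\le n$ is at least a constant times $(\log n)^2$. With a binary outcome and the full enrollment order, the optimal error is of order $(K/n)^{1/3}$. With the labels, an error of order $n^{-1/2}+K/n$ is attainable. So when $K$ is of order $(\log n)^2$, losing the labels changes the exponent of $n$ from $1/2$ to $1/3$. We also find the exact cost, in rate, of coarsening the enrollment times.

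The main obstacle is that the observed assignments carry information about the missing labels. A participant from a rare stratum disturbs the balance pattern of the other strata and may thereby be located. We construct $O((\log n)^2)$ additional strata that conceal such participants, and prove that they do so by an exchange argument over many time scales.

Section 2 describes the motivating trial and Section 3 the setting. Section 4 states the main results, Section 5 treats other estimators, and Section 6 discusses consequences and open cases. All proofs are in the Supplementary Material.

## 2 A completed trial with a missing stratification variable

The trial NIDA-CTN-0044 randomized 507 participants to usual care for substance use disorder, with or without an internet-delivered intervention. The strata were formed from site, primary substance and baseline abstinence.

Site was absent from the data analyzed by Wang et al. (2023). Using only the four strata defined by the other two factors, their formula lowered the estimated variance of the unadjusted estimator by 34%. It could not measure any further reduction due to site. We do not reanalyze these data. We ask how accurately any method could measure a reduction of this kind.

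## 3 Definitions and assumptions

### 3.1 Data generating distributions

Participants are numbered $1,\dots,n$ in order of enrollment, with $n\ge2$. The full data $W_i$ consist of a stratum $S_i\in\{1,\dots,K\}$, potential outcomes $Y_i(0),Y_i(1)$, and any covariates and missingness indicators. We assume that the $W_i$ are independent with common law $P$. Some strata may have probability zero.

Let $O_i(a)$ be the record that participant $i$ would produce in arm $a$. It includes the arm but not the stratum. With $A_i$ the assigned arm, the observed record is $O_i=O_i(A_i)$.

The participants are divided into $m$ consecutive *periods*, each of size $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. The analyst receives the unordered collection of records in each period. Thus $m=1$ describes a shuffled file and $m=n$ gives the complete enrollment order.

### 3.2 Randomization procedures

Each stratum has its own list of assignments, and each participant receives the next unused entry in the list of their stratum. The lists are independent copies of a sequence $\xi_1,\xi_2,\dots$, and are independent of the $W_i$. We consider two designs.

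* **Permuted blocks.** The list consists of independent, uniformly permuted blocks of fixed size $b$. Each block has $\pi b$ ones, where $0<\pi<1$.
* **Biased coin** (Efron, 1971). Here $\pi=1/2$. The arm that is behind is chosen with fixed probability $\lambda\in(1/2,1]$, and ties are broken by a fair coin.

Write $\pi_1=\pi$ and $\pi_0=1-\pi$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the design and may change from line to line.

### 3.3 Target of inference and estimators

Consider an estimator with influence function $IF$, where $\sum_a\pi_aE[IF(O(a))]=0$. Put $\mu_a(s)=E[IF(O(a))\mid S=s]$ and $d=\mu_1-\mu_0$. Our target is
$$V(P)=\sum_a\pi_aE[IF(O(a))^2]-\pi(1-\pi)E[d(S)^2].\tag{1}$$
For fixed $K$, this is the asymptotic variance in Theorem 1 of Wang et al. (2023). Theorem 2 below shows that it remains the relevant quantity for the linear term when $K=o(n)$.

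Let $\mathcal P_K$ consist of all laws with at most $K$ strata, a binary outcome, no covariates and no missing outcomes. In this model we use the unadjusted estimator, for which
$$IF(O)=\frac{A}{\pi}\{Y-EY(1)\}-\frac{1-A}{1-\pi}\{Y-EY(0)\}.$$
The minimax risk is
$$\mathcal R(n,K,m)=\inf_{\widehat V}\ \sup_{P\in\mathcal P_K}E|\widehat V-V(P)|,$$
where $\widehat V$ ranges over all possibly randomized functions of the analyst's data.

For $1\le h\le m$, merge the periods into batches $B_1,\dots,B_h$, each made of $\lfloor m/h\rfloor$ or $\lceil m/h\rceil$ consecutive periods. Given estimates $\widehat{IF}_i$ of $IF(O_i)$, the classical batch means estimator is
$$\widehat V_h=\frac1n\sum_{g=1}^h\Big(\sum_{i\in B_g}\widehat{IF}_i\Big)^2 .$$

## 4 Main results

**Theorem 1.** *For either design there are constants $c,C,C_0>0$ such that, whenever $1\le m\le n$ and $C_0(\log n)^2\le K\le n$,*
$$c\big\{m^{-1/2}+(K/n)^{1/3}\big\}\le\mathcal R(n,K,m)\le C\big\{m^{-1/2}+(K/n)^{1/3}\big\}.$$
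*The upper bound holds for all $1\le K\le n$, and $\mathcal R(n,K,m)\ge cm^{-1/2}$ holds for all $K\ge2$. The lower bounds remain valid if the analyst knows the law of $S$ and the marginal laws of $Y(0)$ and $Y(1)$.*

The upper bound is a special case of the next theorem, with $h=\min\{m,\lfloor(n/K)^{2/3}\rfloor\}$.

**Theorem 2.** *Suppose that $E[IF(O(a))^4\mid S]\le M$ for $a=0,1$, and that $E\sum_i\{\widehat{IF}_i-IF(O_i)\}^2\le M$. Under either design, for $1\le h\le m$,*
$$E|\widehat V_h-V|\le C\Big(h^{-1/2}+\frac{Kh}{n}\Big),\qquad 0\le\operatorname{Var}\Big(n^{-1/2}\sum_iIF(O_i)\Big)-V\le\frac{CK}{n},$$
*where $C$ depends only on the design and $M$.*

Theorem 1 gives an exact criterion for consistency. Its proof also quantifies the price of insisting on a conservative answer.

**Corollary 1.** *(a) Along any sequence with $n\to\infty$ and $K\ge2$, we have $\mathcal R(n,K,m)\to0$ if and only if $m\to\infty$ and $K/n\to0$.*

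*(b) Let $C_0(\log n)^2\le K\le n$. Suppose that $\widehat V\ge V(P)$ with probability at least $3/4$ under every $P\in\mathcal P_K$. Then under some $P\in\mathcal P_K$, with probability at least $1/2$,*
$$\widehat V\ge V(P)+c\{m^{-1/2}+(K/n)^{1/3}\}.$$

We now outline the proof of the cube-root lower bound. We compare a law under which the strata are unrelated to the outcome with one that has about $K/2$ prognostic strata. Each of these has probability $p$ and shifts the mean outcome by $\pm\delta/2$. The two variances differ by order $Kp\delta^2$.

The first step bounds the Kullback–Leibler divergence by $\delta^4$ times a sum of squared posterior covariances between the shifts of two participants (Lemma 2).

The second step is the main one (Lemmas 4 and 5). We add non-prognostic *decoy* strata at each dyadic time scale, up to $1/p$. Exchanging labels with decoys moves a prognostic participant through the enrollment order without changing any observed assignment. It follows that the posterior probability of belonging to a given prognostic stratum is $O(p)$ in $L^6$, even given all assignments and all earlier labels. With $k$ decoys per scale, each scale costs a factor $1+O(1/k)$. There are $O(\log n)$ scales, so $k$ of order $\log n$ keeps the total cost bounded. This explains the condition on $K$.

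The third step uses a coupling to show that the covariances decay on the time scale $1/p$ (Lemma 6). The divergence is then $O(\delta^4nK^2p^3)$, and we take $p$ of order $(nK^2)^{-1/3}$.

## 5 Other estimators for binary and time-to-event outcomes

Theorem 2 is not restricted to the unadjusted estimator. The lower bounds also transfer, because the hard distributions lie in a very small model.

**Corollary 2.** *Under the same conditions on $n$, $K$ and $m$, the lower bounds of Theorem 1 hold for estimating the variance (1) of:*

*(a) the ANCOVA and standardized logistic regression estimators, over any model containing $\mathcal P_K$;*

*(b) the K-M estimator for either arm at a fixed time $t>0$, over any model containing the laws with at most $K$ strata, no censoring, and failure times in $\{t/2,2t\}$.*

## 6 Discussion

For data sharing, the results favor keeping the stratum labels, and arbitrary codes suffice for this purpose. If the labels must be removed, about $(n/K)^{2/3}$ enrollment periods already give the best worst-case rate in the range of Theorem 1. Finer timing does not improve it.

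The cube root is not caused by nearly empty strata. Every stratum that occurs in our construction has expected size at least $c(n/K)^{2/3}$, which diverges when $K=o(n)$. Unequal sizes do play a role in the proof. If every occurring stratum must have probability at least $1/(192K)$, then Lemma 6 with $1/(2K)<p\le1/K$ and $\delta^4=cK/n$ gives the lower bound $c(K/n)^{1/2}$ in the same range of $K$. We do not claim that this last bound is sharp.

Our bounds do not determine the rate when $2\le K<C_0(\log n)^2$ and $m$ is much larger than $(n/K)^{2/3}$. The constants are not optimized, and $C_0$ is large, so the results concern rates and not numerical accuracy in a particular trial. We have not treated minimization or time trends in the enrolled population.

## Supplementary Material

Write $\mathbf S$ and $\mathbf A$ for the sequences of strata and assignments. It is convenient to let enrollment continue beyond $n$, so that both are infinite. Stratum $s$ *visits* at time $u$ if $S_u=s$. Time intervals are sets of integers.

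### A Properties of the two designs

For permuted blocks, the *state* of a list is the used part of its unfinished block. For the biased coin, it is the difference between the two arm counts. A list is *at rest* when it is in its initial state. The state at time $u$ is the state just after participant $u$ is assigned.

**Lemma 1.** *(a) For all $r$ and $r'$,*
$$E\xi_r=\pi,\qquad E\exp\Big\{c\Big|\sum_{i\le r}(\xi_i-\pi)\Big|\Big\}\le C,\qquad|\operatorname{Cov}(\xi_r,\xi_{r'})|\le Ce^{-c|r-r'|}.$$

*Now take two strata with the same probability $p>0$, and let $\tau$ be the first time $u\ge j$ at which both are at rest.*

*(b) For $t>j$, we have $P(\tau\ge t\mid S_1,\dots,S_j)\le Ce^{-cp(t-j)}$.*

*(c) Interchanging the two labels at all times after $\tau$, while keeping $\mathbf A$ fixed, preserves the law of $(\mathbf S,\mathbf A)$.*

*Proof.* Symmetry gives $E\xi_r=\pi$. For the tail bounds we use a standard drift argument (see Meyn and Tweedie, 1993).

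Let $X$ be the state chain of one list, or the chain of two lists in which a fair coin selects the list to advance. For blocks, put $f=1$. For the coin, let $f(x)=e^{c_0|x|}$, summed over both coordinates in the case of two lists. Here $c_0>0$ satisfies $\lambda e^{-c_0}+(1-\lambda)e^{c_0}<1$.

In each case $f$ has finite sublevel sets, the rest state is accessible from every state, and $E_xf(X_1)\le\rho f(x)+C$ for some $\rho<1$. Hence $E_xf(X_r)\le\rho^rf(x)+C'$ for all $r$. This gives the exponential moment for the coin, and for blocks the imbalance is bounded.

Let $T$ be the hitting time of the rest state. Choose $r$ and $\epsilon>0$ such that $\rho^r\le1/4$ and $P_x(T\le r)\ge\epsilon$ whenever $f(x)\le4C'$. With $D=2C'/\epsilon$,
$$E_x[\{f(X_r)+D\}1\{T>r\}]\le\begin{cases}f(x)/4+(1-\epsilon/2)D,&f(x)\le4C',\\ f(x)/2+D,&f(x)>4C'.\end{cases}$$
Both bounds are at most $\rho'\{f(x)+D\}$ for a fixed $\rho'<1$. Iteration gives $P_x(T>u)\le Cf(x)e^{-cu}$.

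For $r<r'$, if the list is at rest at an index in $[r,r'-1]$, the strong Markov property gives $\xi_{r'}$ conditional mean $\pi$. This proves the covariance bound.

For (b), the mean of $f$ at time $j$, given $S_1,\dots,S_j$, is bounded. The number of visits by the pair in $(j,t)$ is $\mathrm{Bin}(t-j-1,2p)$ and is independent of the embedded chain. Averaging the tail bound over this number proves (b).

Part (c) follows from the strong Markov property, since at time $\tau$ the two strata have the same state and the same probability. ∎

Given $\mathbf S$, different strata use independent lists at fixed positions. So Lemma 1(a) implies that, for any functions $v_i$ of $\mathbf S$,
$$E\Big[\sum_iv_i(A_i-\pi)\,\Big|\,\mathbf S\Big]=0,\qquad E\Big[\Big\{\sum_iv_i(A_i-\pi)\Big\}^2\,\Big|\,\mathbf S\Big]\le C\sum_iv_i^2.\tag{2}$$

### B Proof of Theorem 2

We use a decomposition of the kind used by Bugni et al. (2018). Let $\bar\mu=\pi\mu_1+(1-\pi)\mu_0$ and $e_i=IF(O_i)-\mu_{A_i}(S_i)$. Then
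$$IF(O_i)=\zeta_i+(A_i-\pi)d(S_i),\qquad\zeta_i=e_i+\bar\mu(S_i).$$
Given $(\mathbf S,\mathbf A)$, the $e_i$ are independent and centered. The $\zeta_i$ are martingale differences with bounded conditional fourth moments. Since $\pi\mu_1^2+(1-\pi)\mu_0^2=\bar\mu^2+\pi(1-\pi)d^2$, we have $E\zeta_i^2=V$.

The same decomposition and (2) show that, for any $f$ with $E[f(a,W)^2\mid S]$ bounded and any set $I$ of participants,
$$\operatorname{Var}\sum_{i\in I}f(A_i,W_i)\le C|I|.\tag{3}$$

Let $E_g$, $G_g$ and $T_g$ be the sums over $B_g$ of $e_i$, $\bar\mu(S_i)$ and $(A_i-\pi)d(S_i)$. Let $V_h^\circ$ be $\widehat V_h$ computed with the true influence function. Then
$$nV_h^\circ=\sum_g(E_g+G_g)^2+2\sum_gE_gT_g+2\sum_gG_gT_g+\sum_gT_g^2.$$
Each batch has size at most $4n/h$, so $\sum_g|B_g|^2\le4n^2/h$. We treat the four sums in turn.

The first equals $\sum_i\zeta_i^2+2\sum_g\sum_{j<i;\ j,i\in B_g}\zeta_j\zeta_i$. Its diagonal part has mean $nV$ and, by (3), variance at most $Cn$. The rest is a sum of martingale differences and has second moment at most $Cn^2/h$.

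By (2), $E[T_g^2]\le C|B_g|$. Conditioning on $(\mathbf S,\mathbf A)$ then bounds the second moment of $\sum_gE_gT_g$ by $Cn^2/h$.

For the third sum, apply (2) with $v_i=G_gd(S_i)$ for $i\in B_g$. Its second moment is at most $C\sum_g|B_g|E[G_g^2]\le Cn^2/h$.

Finally, $T_g$ is a sum over strata of $d(s)$ times a difference of two imbalances of the list of $s$. Given $\mathbf S$, these terms are independent and centered, with bounded variance. Hence $E[T_g^2]\le CK$. Together these bounds give
$$E|V_h^\circ-V|\le C(h^{-1/2}+Kh/n).$$
The second and third sums have mean zero, so the case $h=1$ also proves the variance assertion of the theorem.

Put $\Delta_n=\sum_i\{\widehat{IF}_i-IF(O_i)\}^2$. The triangle and Cauchy–Schwarz inequalities give
$$\big|\widehat V_h^{1/2}-(V_h^\circ)^{1/2}\big|^2\le4\Delta_n/h.$$
Since $EV_h^\circ\le C$ by (3), it follows that $E|\widehat V_h-V_h^\circ|\le Ch^{-1/2}$. ∎

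### C Proof of Theorem 1

We first prove an information inequality and then apply it to two constructions. Both have $Y(0)=Y(1)=Y$ and $EY=1/2$, in which case (1) becomes
$$V(P)=\frac{1/4-\operatorname{Var}(E[Y\mid S])}{\pi(1-\pi)}.\tag{4}$$

**Lemma 2.** *Let $\Xi$ be a random element, and let $\sigma_1,\dots,\sigma_N\in[-1,1]$ be random variables with $E[\sigma_t\mid\Xi]=0$. Given all these, let $\eta_1,\dots,\eta_N$ be independent signs with means $\delta\sigma_t$, where $0\le\delta\le1/2$. Let $Q_\delta$ be the law of $(\Xi,\eta)$, and let $\mathcal H_j$ be generated by $\Xi,\eta_1,\dots,\eta_{j-1}$. Then*
$$\mathrm{KL}(Q_\delta\Vert Q_0)\le3\delta^4\sum_{j<t}\Big\{\|E[\sigma_j\sigma_t\mid\mathcal H_j]\|_2^2+\|E[\sigma_j\mid\mathcal H_j]\|_4^2\,\|E[\sigma_t\mid\mathcal H_j]\|_4^2\Big\},\tag{5}$$
*where the expectations are taken at the parameter $\delta$.*

*Proof.* A sign with mean $v$ has divergence at most $v^2$ from a fair sign. The chain rule therefore bounds the left side by $\delta^2\sum_t\|E[\sigma_t\mid\mathcal H_t]\|_2^2$.

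The martingale $j\mapsto E[\sigma_t\mid\mathcal H_j]$ starts at zero. Since $\eta_j$ takes two values, its increment for $j<t$ is
$$\frac{\delta\operatorname{Cov}(\sigma_j,\sigma_t\mid\mathcal H_j)}{\operatorname{Var}(\eta_j\mid\mathcal H_j)}\,\big(\eta_j-E[\eta_j\mid\mathcal H_j]\big).$$
The denominator is at least $3/4$. By orthogonality of the increments,
$$\mathrm{KL}(Q_\delta\Vert Q_0)\le\tfrac43\delta^4\sum_{j<t}E\big[\operatorname{Cov}(\sigma_j,\sigma_t\mid\mathcal H_j)^2\big].$$
Expanding the covariance and applying the Cauchy–Schwarz inequality gives (5). ∎

#### C.1 The cost of coarse enrollment times

**Lemma 3.** *Let $S$ be a fair sign and let $E[2Y-1\mid S]=\delta S/2$, where $0\le\delta\le1/2$. The divergence of the law of the analyst's data from its law at $\delta=0$ is at most $Cm\delta^4$.*

*Proof.* Declare each participant *active* with probability $1/2$, independently of everything else. Give $2Y-1$ mean $\delta S$ for active participants and mean zero for the others. This produces the stated law.

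A *cell* is the set of participants in one period and one arm. Put $n_0=\lceil n/m\rceil$. List the active members of each cell in uniformly random order, and pad each such listing with dummy entries to length $n_0$. Concatenate the listings in period order.

For entry $t$, let $\sigma_t$ be its stratum and $\eta_t$ its value of $2Y-1$. A dummy has $\sigma_t=0$ and a fair $\eta_t$. Let $\Xi$ consist of $\mathbf A$ and the number of active members of each cell. Symmetry gives $E[\sigma_t\mid\Xi]=0$. The analyst's data can be generated from $(\Xi,\eta)$ without knowing $\delta$, so it suffices to bound (5).

Fix $j<t$. Let $\mathcal F$ be generated by $\mathcal H_j$, $\mathbf S$ and the identities of the entries before $j$. Consider the members of the cell of $t$ that are not listed before $j$. Let $\nu_t$ be their number and $u_t$ their average sign, with $u_t=0$ if there are none. Define $\nu_j$ and $u_j$ in the same way for the cell of $j$.

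Given $\mathcal F$, the remaining non-dummy entries are sampled without replacement from the unlisted members of their cells. Two draws from one cell have mean product $u^2-(1-u^2)/(\nu-1)$. Thus
$$|E[\sigma_j\mid\mathcal F]|\le|u_j|,\qquad|E[\sigma_t\mid\mathcal F]|\le|u_t|,\qquad|E[\sigma_j\sigma_t\mid\mathcal F]|\le|u_ju_t|+\frac3{\nu_j+1}.\tag{6}$$

The size of a cell in arm $a$ is $\pi_a$ times the size of its period, up to four within-stratum imbalances. The same holds for its sum of signs. By Lemma 1(a), the sum of signs has $L^8$ norm at most $C\sqrt{n_0}$. Also, outside an event of probability $Ce^{-cn_0}$, the cell has at least $cn_0$ inactive members, and these are never listed.

Given $(\mathbf S,\Xi)$, the unlisted members form a uniformly random subset of fixed size. Hoeffding's (1963) inequality for sampling without replacement says that $u$ differs from the cell average by more than $z$ with probability at most $2e^{-\nu z^2/2}$. Hence, for both cells,
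$$\|u\|_8\le Cn_0^{-1/2},\qquad\|(\nu+1)^{-1}\|_4\le C/n_0.\tag{7}$$

Suppose that the period of $t$ comes $g$ periods after that of $j$. If $g\ge1$, let $\tau$ be the first joint rest time at or after the end of the period of $j$. Let $F$ be the event that $\tau$ does not precede the period of $t$. If $g=0$, let $F$ be the whole space. Then $F\in\mathcal F$, and $P(F)\le Ce^{-cg}$ by Lemma 1(b).

Outside $F$, the interchange in Lemma 1(c) reverses $\sigma_t$, while fixing $\sigma_j$ and the variables generating $\mathcal H_j$. So we may replace $\sigma_t$ by $\sigma_t1_F$ in (5). By (6), (7) and the Jensen and Cauchy–Schwarz inequalities, the $(j,t)$ summand is at most $Cn_0^{-2}e^{-cg}$.

There are $2mn_0$ values of $j$, and at most $2n_0$ values of $t$ for each $j$ and $g$. The sum is therefore at most $Cm$. ∎

#### C.2 Concealing the prognostic strata

Assume that $C_0(\log n)^2\le K\le n$. Let $p=2^{-J}$, with $J$ an integer and $1/(2n)\le p\le1/K$. Put $\gamma=1/96$. Let $k$ be the power of two with $C_1J\le k<2C_1J$, where $C_1\ge2$ is fixed in the proof of Lemma 4. We use the following strata.

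* There are $\kappa=\lfloor K/4\rfloor$ pairs of *signal* strata. Each signal stratum has probability $p$.
* There are twelve *families* of decoys. For each $w\in\{k,2k,4k,\dots,1/p\}$, each family has a *group* of $k$ strata, each of probability $\gamma/w$.
* One more stratum takes the remaining probability.

The signal strata have total probability at most $1/2$, and the decoys at most $24\gamma=1/4$. Since $J\le\log_2(2n)$, a large enough $C_0$ ensures $12(J+1)k\le K/4$. Then $k\le1/p$, and there are at most $K$ strata. Each has probability at least $p/96$.

Let $\mathcal G_t$ be generated by $\mathbf A$ and $S_1,\dots,S_{t-1}$. Write $\|\cdot\|_{r,t}$ for the conditional $L^r$ norm given $S_1,\dots,S_{t-1}$ only. The next lemma moves one visit by a double counting (switching) argument.

**Lemma 4.** *Fix a signal stratum $s$, a family, a time $t$ and a power of two $x\in[2,1/p]$. There are a variable $Z\ge0$ and an event $\mathcal B$, both determined by $\mathbf A$ and the visit times of the strata in this family, such that*
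$$\|Z\|_{132,t}\le C,\qquad\|1_{\mathcal B}\|_{132,t}\le Cx^{-12},$$
*and*
$$E\big[U\,1\{t\text{ is the only visit of }s\text{ in }[t,t+x)\}\big]\le\frac1xE\big[UZ\,1\{s\text{ has no visit in }[t,t+x/2)\}\big]+E[U1_{\mathcal B}].\tag{8}$$
*Here $U\ge0$ is any variable determined by $\mathbf A$, by $S_1,\dots,S_{t-1}$, and by the visit times of the strata in the other families.*

*Proof.* Put $w_1=\min(x,k)$ and $w_\ell=2^{\ell-1}w_1$, stopping at $w_L=x$. Then $L\le J$. Let $I_\ell=[t,t+w_\ell)$, let $R_\ell$ be its right half, and let $R_0=\{t\}$. *Level* $\ell$ refers to the group of the chosen family with index $w=\max(w_\ell,k)$. Different levels use different groups.

Fix an arm $a$. Call $u\in I_\ell$ a *partner* at level $\ell$ if $A_u=a$, the stratum $S_u$ belongs to level $\ell$, and that stratum has no other visit in $I_\ell$. Let $N_\ell$ and $N'_\ell$ count the level-$\ell$ partners in $R_{\ell-1}$ and $R_\ell$, respectively. Let $F_\ell$ be the event that $s$ has exactly one visit in $[t,t+x)$, and that this visit lies in $R_\ell$ and has assignment $a$.

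*The exchange.* Take a configuration in $F_{\ell-1}$ and a level-$\ell$ partner in $R_\ell$. Exchange the label of this partner with that of the visit of $s$, keeping $\mathbf A$ fixed. Both strata have a single visit in $I_\ell$, and both visits have assignment $a$. So every stratum receives the same sequence of assignments as before.

The probability of a finite initial trajectory is the product of its stratum probabilities and the probabilities of these sequences. It is therefore unchanged for every initial trajectory that covers the window.

The exchange is thus a probability-preserving bijection onto the configurations in $F_\ell$ with a chosen level-$\ell$ partner in $R_{\ell-1}$. It lowers $N'_\ell$ by one. Give each original choice of partner the weight $1/N'_\ell$. For every $U'\ge0$ unaffected by the exchange, we obtain
$$E\big[U'1_{F_{\ell-1}}1\{N'_\ell>0\}\big]=E\Big[U'1_{F_\ell}\frac{N_\ell}{N'_\ell+1}\Big].\tag{9}$$

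The exchange affects neither $U$ nor the counts at other levels, so we can apply (9) successively for $\ell=1,\dots,L$. Define
$$Z_a=\frac{w_1}{N'_1+1}\prod_{\ell=2}^L\frac{2N_\ell}{N'_\ell+1},\qquad\mathcal B_a=\bigcup_{\ell=1}^L\{N'_\ell=0\}.$$
Since $N_1\le1$ and $x=2^{L-1}w_1$,
$$E[U1_{F_0}1_{\mathcal B_a^c}]\le x^{-1}E[UZ_a1_{F_L}].$$
On $F_L$, the stratum $s$ has no visit in $[t,t+x/2)$. Summing over $a$ gives (8) with $Z=Z_0+Z_1$ and $\mathcal B=\mathcal B_0\cup\mathcal B_1$.

*Reduction to independent levels.* Given $\mathbf S$, the single visits that could be partners belong to distinct strata. Their assignments are therefore independent Bernoulli$(\pi)$ variables. Apart from these assignments, the partner counts depend only on the visit counts in the disjoint intervals $I_1\setminus R_1,R_1,\dots,R_L$. Counts in different intervals are independent of each other and of $S_1,\dots,S_{t-1}$.

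In $R_\ell$, only levels $\ell$ and higher matter. Their total probability is at most $\gamma2^{2-\ell}$. In $I_1\setminus R_1$ the relevant total is at most $2\gamma$.

Theorem 1 of Dümbgen and Wellner (2020) implies that the $\mathrm{Bin}(v,\vartheta)$ mass function is everywhere at most $(1-\vartheta)^{-1}$ times the Poisson$(v\vartheta)$ mass function. Given their total, multinomial counts and independent Poisson counts split among strata in the same way. So, in bounding nonnegative expectations, we may replace all relevant visit counts by independent Poisson counts with the same means. The cost is at most the constant factor
$$(1-2\gamma)^{-1}\prod_{\ell\ge1}(1-\gamma2^{2-\ell})^{-1}.$$
After this replacement the levels are independent.

*Moments.* Let $r=132$. Now $N'_1$ is binomial with mean at least $cw_1$, where $c$ does not depend on $C_1$. A binomial variable $X$ satisfies $E(X+1)^{-r}\le r!/(EX)^r$. Hence the first factor of $Z_a$ has bounded $r$th moment.

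For $\ell\ge2$, we have $N_\ell\sim\mathrm{Bin}(k,v)$ and $N'_\ell\sim\mathrm{Bin}(k,2v)$, where $v=\pi_a\gamma e^{-\gamma}/4$. The $\ell$th factor equals $y/y'$, with $y=N_\ell/(kv)$ and $y'=(N'_\ell+1)/(2kv)$. When both lie in $[1/2,3/2]$, Taylor's theorem gives
$$(y/y')^r\le1+r(y-y')+C\{(y-1)^2+(y'-1)^2\}.$$
The complementary event has probability at most $Ce^{-ck}$, and on it both sides are at most $Ck^r$ in absolute value. Also $E(y-y')\le0$, and the quadratic terms have mean $O(1/k)$. Hence $E(y/y')^r\le1+C/k$. Since $L\le J\le k$, we get $EZ_a^r\le C$.

Finally, $P(\mathcal B_a)\le C(e^{-cw_1}+Je^{-ck})$. Because $x\le2^J$, a large enough $C_1$ makes this at most $Cx^{-12r}$. ∎

Lemma 4 needs a long gap after the visit. To handle visits that follow each other closely, we move several of them, last one first, using a different family for each.

**Lemma 5.** *For every signal stratum $s$ and time $t$, the posterior probability $q_t(s)=P(S_t=s\mid\mathcal G_t)$ satisfies $\|q_t(s)\|_{6,t}\le Cp$.*

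*Proof.* On $\{S_t=s\}$, let $t=t_1<t_2<\cdots$ be the successive visits of $s$, and let $\Gamma=\max_{i\le12}(t_{i+1}-t_i)$. We first show that, for powers of two $x\in[1,1/p]$,
$$\|P(S_t=s,\ \Gamma\ge x\mid\mathcal G_t)\|_{11,t}\le C/x.\tag{10}$$
This is trivial for $x<2^{12}$. Otherwise, partition the event by the first $i\le12$ with $t_{i+1}-t_i\ge x$, and by the values of $t_2,\dots,t_i$. For each $i$ there are at most $x^{i-1}$ such tuples.

Fix a tuple, and let $F$ be the event that the visits of $s$ in $[t,t_i+x)$ are exactly $t_1,\dots,t_i$. Let $U\ge0$ be $\mathcal G_t$-measurable. Apply Lemma 4 at time $t_i$ with window $x$ and the first family, absorbing into $U$ the indicator of the prescribed visits before $t_i$.

In the resulting main term, the visits of $s$ in $[t,t_{i-1}+x/2)$ are exactly $t_1,\dots,t_{i-1}$. Apply the lemma at $t_{i-1}$ with window $x/2$ and the second family, and continue down to $t_1$. The weights already produced can be absorbed into $U$, since they involve only other families.

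Write $Z^{(g)}$ and $\mathcal B^{(g)}$ for the weight and event from application $g$. We obtain $E[U1_F]\le E[UT]$, where
$$T=Cx^{-i}\prod_{g\le i}Z^{(g)}+\sum_{g\le i}1_{\mathcal B^{(g)}}\prod_{g'<g}Z^{(g')}.$$
Thus $P(F\mid\mathcal G_t)\le E[T\mid\mathcal G_t]$. Each product has at most twelve factors and $132=12\cdot11$, so Hölder's inequality gives $\|T\|_{11,t}\le Cx^{-i}$. Summing over tuples and over $i$ proves (10).

For powers of two $x\in[1,1/p)$, put $a_x=P(S_t=s,\ x\le\Gamma<2x\mid\mathcal G_t)$. The gaps are independent geometric variables, so $\|a_x\|_{1,t}\le p(2px)^{12}$. By (10) and the Cauchy–Schwarz inequality,
$$\|a_x\|_{6,t}^6\le\|a_x\|_{1,t}^{1/2}\,\|a_x\|_{11,t}^{11/2}\le Cp^6(px)^{1/2}.$$
Hence $\sum_x\|a_x\|_{6,t}\le Cp$. The remaining event $\{S_t=s,\ \Gamma\ge1/p\}$ is covered by (10). ∎

We now define the outcomes. For $i\le\kappa$, let $\chi_i$ equal $1$ and $-1$ on the two strata of signal pair $i$, and zero elsewhere. Let $P_\delta$ be the law with $E[2Y-1\mid S]=\delta\sum_i\chi_i(S)$.

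**Lemma 6.** *For $0\le\delta\le1/2$,*
$$V(P_0)-V(P_\delta)=\frac{\kappa p\delta^2}{2\pi(1-\pi)}.$$
*For every $m$, the divergence of the law of the analyst's data under $P_\delta$ from its law under $P_0$ is at most $C\delta^4nK^2p^3$.*

*Proof.* The first claim follows from (4).

Let $\omega_1,\dots,\omega_\kappa$ be independent fair signs, independent of $(\mathbf S,\mathbf A)$. Replacing each $\chi_i$ by $\omega_i\chi_i$ only renames strata within pairs, so it does not change the law of the assignments and outcomes. Apply Lemma 2 with
$$\Xi=\mathbf A,\qquad\sigma_t=\sum_i\omega_i\chi_i(S_t),\qquad\eta_t=2Y_t-1\qquad(t\le n).$$
The analyst's data are a function of $(\Xi,\eta)$.

Fix $j<t$. Put $\theta=e^{-cp(t-j)}$, with $c$ as in Lemma 1(b), and define
$$\alpha_i=E[\chi_i(S_t)\mid\mathcal G_j],\qquad\beta_{il}=E[\chi_i(S_t)\chi_l(S_j)\mid\mathcal G_j].$$

We first bound high moments. Lemma 5 and $\mathcal G_j\subset\mathcal G_t$ give $E\alpha_i^6\le Cp^6$. For signal strata $s$ and $s'$, the conditional Hölder inequality gives
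$$P(S_j=s',S_t=s\mid\mathcal G_j)=E[1\{S_j=s'\}q_t(s)\mid\mathcal G_j]\le q_j(s')^{5/6}E[1\{S_j=s'\}q_t(s)^6\mid\mathcal G_j]^{1/6}.$$
By the Cauchy–Schwarz inequality and Lemma 5, the third moment of this quantity is at most
$$\{E\,q_j(s')^5\}^{1/2}\,\{E[1\{S_j=s'\}q_t(s)^6]\}^{1/2}\le Cp^{5/2}p^{7/2}.$$
Hence $E|\beta_{il}|^3\le Cp^6$.

Next we obtain decay. Let $\tau$ be the first time at or after $j$ at which both strata of pair $i$ are at rest. On $\{\tau<t\}$, the interchange in Lemma 1(c) reverses $\chi_i(S_t)$ and fixes $\mathbf A,S_1,\dots,S_j$. So we may insert $1\{\tau\ge t\}$ in the definitions of $\alpha_i$ and $\beta_{il}$. Since $S_t$ is independent of the history up to time $t-1$, Lemma 1(b) gives
$$E|\alpha_i|\le Cp\theta,\qquad E|\beta_{il}|\le Cp^2\theta.$$
Interpolating with the high moments,
$$E\alpha_i^4\le Cp^4\theta^{2/5},\qquad E\beta_{il}^2\le Cp^4\theta^{1/2}.$$

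Given $\mathcal G_j$, the variables $(\omega,\eta_1,\dots,\eta_{j-1})$ are independent of $\mathbf S$. Conditional on both $\mathcal G_j$ and these variables, $\sigma_t$ has mean $\sum_i\omega_i\alpha_i$ and $\sigma_j\sigma_t$ has mean $\sum_{i,l}\omega_i\omega_l\beta_{il}$. This conditioning refines $\mathcal H_j$. Applying Jensen's inequality and averaging over $\omega$ gives
$$\|E[\sigma_t\mid\mathcal H_j]\|_4^4\le3E\Big(\sum_i\alpha_i^2\Big)^2\le C\kappa^2p^4\theta^{2/5},$$
$$\|E[\sigma_j\sigma_t\mid\mathcal H_j]\|_2^2\le E\Big(\sum_i\beta_{ii}\Big)^2+2\sum_{i\ne l}E\beta_{il}^2\le C\kappa^2p^4\theta^{1/2}.$$
In the same way, Lemma 5 gives $\|E[\sigma_j\mid\mathcal H_j]\|_4^4\le C\kappa^2p^4$.

The $(j,t)$ summand of (5) is therefore at most $C\kappa^2p^4\theta^{1/5}$. For each $j$, the sum of $\theta^{1/5}$ over $t>j$ is at most $C/p$. Summing over $j\le n$ completes the proof. ∎

#### C.3 Completion of the proof

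*Proof of Theorem 1.* For the upper bound, estimate $EY(a)$ in the influence function by $(n\pi_a)^{-1}\sum_i1\{A_i=a\}Y_i$. This estimate is unbiased and, by (3), has variance at most $C/n$. So Theorem 2 applies uniformly over $\mathcal P_K$. Take $h=\min\{m,\lfloor(n/K)^{2/3}\rfloor\}$.

For the lower bounds we use Le Cam's two-point method (see Tsybakov, 2009). Suppose that two laws give data distributions with divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. If their variances differ by $D$, the two mean absolute errors of any estimator add up to at least $3D/4$.

In Lemma 3, take $\delta^4=c/m$ with $c$ small. By (4), $D=\delta^2/\{16\pi(1-\pi)\}$, which has order $m^{-1/2}$. This uses only two strata.

In Lemma 6, let $p$ be the largest power of two not exceeding $(nK^2)^{-1/3}$. Then $1/(2n)\le p\le1/K$. Take $\delta$ to be a small constant. The divergence is at most $1/8$, and $D$ has order $Kp$, that is, order $(K/n)^{1/3}$.

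The larger of the two bounds is at least half their sum. In each construction, the two laws share the law of $S$ and the marginal laws of the potential outcomes. ∎

### D Proofs of the corollaries

*Proof of Corollary 1.* Sufficiency in (a) follows from the upper bound. The bound $cm^{-1/2}$ shows that $m\to\infty$ is necessary. If $K/n$ stays away from zero along a subsequence, apply Theorem 1 with $\min(K,n)$ and note that $\mathcal R$ is nondecreasing in $K$.

For (b), take whichever of the two pairs above has the larger gap $D$. Under its member with $\delta=0$, which has the larger variance, $\widehat V$ is at least that variance with probability at least $3/4$. Under the other member, the same event has probability at least $1/2$. ∎

*Proof of Corollary 2.* Without covariates, both estimators in (a) reduce to the unadjusted estimator. For (b), let the failure time be $t/2$ if $Y=0$ and $2t$ if $Y=1$. The K-M estimator in arm $a$ at time $t$ is then the mean of $Y$ in that arm. For our laws, its variance (1) is
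$$\frac1{4\pi_a}-\frac{1-\pi_a}{\pi_a}\operatorname{Var}(E[Y\mid S]).$$
The gaps $D$ change only by a constant factor, and the divergences are unchanged. ∎

### E Comparison with recorded labels

We verify the bound of order $n^{-1/2}+K/n$ quoted in the Introduction. In $\mathcal P_K$, put
$$H_i=\frac{A_iY_i}{\pi^2}+\frac{(1-A_i)Y_i}{(1-\pi)^2},\qquad g(s)=E[H_i\mid S_i=s].$$
Then $d=g-Eg(S)$. So $V$ is a quadratic function of $EY(0)$ and $EY(1)$, minus $\pi(1-\pi)Eg(S)^2$. The two means are estimable at rate $n^{-1/2}$ by (3).

Let $\widehat g_s$ be the mean of $H_i$ over the $n_s$ members of a nonempty stratum $s$. Given $\mathbf S$, these means are independent and unbiased, with variances at most $C/n_s$ by (2). Expanding the square shows that $\sum_s(n_s/n)\widehat g_s^{\,2}$ estimates $Eg(S)^2$ with mean absolute error at most $C(n^{-1/2}+K/n)$.
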